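\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bern}{\mathrm{Bern}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opn}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the quartic quantum speedup\\ for community detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
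Hypergraph community detection is one of the few inference tasks on which a quantum algorithm is known to improve super-quadratically on a classical spectral method. Schmidhuber and Zlokapa showed that, for the $p$-marginal hypergraph stochastic block model, a quantum algorithm matches the level-$\ell$ Kikuchi method in roughly the fourth root of its running time. We give a short proof of this theorem, at the same level, threshold and signal-to-noise ratio. The original proof averages over the community labels and enumerates the ways in which tuples of hyperedges can intersect. We fix the labels and use linear algebra instead. The signal tensor is positive semidefinite, which reduces the planted energy to a one-particle estimate, and the guiding state is handled by one orthogonal expansion. The proof also removes a factor $(\log n)^{\ell/2p}$ from the gate count.
\end{abstract}

\section{Introduction}

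Planted inference supplies some of the few known polynomial quantum speedups that go beyond Grover's. They start from the Kikuchi method \cite{WAM19,Has20}, which turns an order-$p$ tensor on $n$ variables into a matrix of dimension about $n^\ell$ whose top eigenvalue reveals a planted signal. Hastings \cite{Has20} found that, for Tensor PCA, a tensor power of the input has amplitude about $n^{-\ell/4}$ on the relevant eigenspace. Phase estimation and amplitude amplification then detect the signal in time about $n^{\ell/4}$. Schmidhuber, O'Donnell, Kothari and Babbush \cite{SOKB25} simplified the analysis and extended it to planted XOR.

Schmidhuber and Zlokapa \cite{SZ25} carried the speedup over to a hypergraph stochastic block model (HSBM) whose $k$ communities are invisible in all marginals of order below $p$. For $k>2$ the signal is not a rank-one tensor. Their proof deals with this by computing the mean and variance, over random labels, of an energy, two norms and an overlap. Each variance is a sum over intersection patterns of tuples of hyperedges. A further covariance calculation transfers the overlap to the leading eigenspace.

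We reprove their main result, Theorem~22 of \cite{SZ25}, without these calculations. The only property of the labels that we use is that each community has about $n/k$ members. There are three simplifications.
\begin{itemize}
\item \textbf{Planted energy from positivity.} As a matrix, the signal tensor is positive semidefinite. We may therefore discard all inconvenient terms of the energy, and those that remain depend only on a one-particle density matrix (Lemma~\ref{lem:energy}). This replaces the counting and moment formulas in Lemmas 28, 32--34, 51 and 52 of \cite{SZ25}.
\item \textbf{Overlap from one expansion.} Given the labels and the Kikuchi matrix, the guiding tensor $B$ has independent entries, and its mean is close to a multiple of the signal (Lemma~\ref{lem:resample}). In any fixed collision-free direction, a tensor power of $B$ is close to the same power of its mean (Lemma~\ref{lem:power}). This replaces Lemma~54, Theorem~57 and Lemma~58 of \cite{SZ25}.
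\item \textbf{No projection of the guiding state.} Tuples with a repeated vertex lie in the kernel of the Kikuchi matrix, so a plain product state can be fed to phase estimation. Lemmas 53 and 60 of \cite{SZ25}, which control the projection onto collision-free tuples, are not needed.
\end{itemize}

The outline of the proof is inherited. The guiding state and the many-particle form of the Kikuchi matrix are due to Hastings \cite{Has20}, and the mean-field viewpoint appears in \cite{Has20,SOKB25}. The null case is the usual matrix concentration argument \cite{WAM19,SZ25}. Holding out data for the guiding state, and then applying Chebyshev's inequality along the projection of a certificate vector, is the strategy of \cite{SOKB25,SZ25}.

We hold out the data slightly differently. In \cite[Appendix C.3.1]{SZ25}, held-out entries of the matrix are set to zero. The zeros reveal the held-out set, so the matrix and the guiding state are not independent given the labels alone. We refill these entries with fresh noise and condition on the result. This is an instance of data fission \cite{LDWR21}, which has also been applied to networks \cite{WW26}. It is a Bernoulli counterpart of the Gaussian decorrelation step in \cite{SOKB25,Has26}.

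Finally, the baseline for the speedup is the Kikuchi method at the same level. For Tensor PCA and planted XOR, sharper spectral bounds \cite{KX25,SH26} and other classical algorithms \cite{GHOS25,Has26} are now available, and \cite{SH26} proves a quartic speedup over its own sharpened method. We make no claim about the best possible classical algorithm, and we do not revisit the separate low coordinate degree lower bound of \cite{SZ25}.

\section{Technical summary}

Fix an even order $p=2q\geq4$ and a number of communities $k\geq2$. Implicit constants may depend on $p$, $k$ and the constant $C$ introduced below. The notation $\tilde O$ hides fixed powers of $\log n$, and ``whp'' means with probability $1-o(1)$.

\begin{definition}[$p$-marginal HSBM \cite{SZ25}]
Let $0<\epsilon<\theta_0<1/2$, possibly depending on $n$. Given labels $x\in[k]^n$, define vectors $z_1,\dots,z_k\in\R^n$ and the \emph{signal tensor} $F$ by
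\[
z_i(a)=1_{x_a=i}-\frac1k,\qquad F=\sum_{i=1}^k z_i^{\otimes p}.
\]
For a $p$-set $e\subseteq[n]$, let $F_e$ be the entry of $F$ at any ordering of $e$; this is $f(x_e)$ in the notation of \cite{SZ25}. Under the null law $\QQ$, the hyperedge indicators $Y_e$ are independent $\bern(\theta_0)$ variables. Under the planted law $\PP$, the labels are uniform, and given $x$ the $Y_e\sim\bern(\theta_0+\epsilon F_e)$ are independent.
\end{definition}

\begin{problem}[Hypergraph community detection]\label{prob}
Given $Y$ and the model parameters, output ``Planted'' whp if $Y\sim\PP$, and ``Random'' whp if $Y\sim\QQ$.
\end{problem}

The standardized data and the signal-to-noise ratio (SNR) are
\begin{equation}\label{eq:A}
A_e=\frac{Y_e-\theta_0}{\sqrt{\theta_0(1-\theta_0)}},\qquad
\beta=\frac{\epsilon}{\sqrt{\theta_0(1-\theta_0)}}.
\end{equation}

\begin{theorem}[Quantum upper bound, informal]
When $\beta\gtrsim\ell^{1/2-p/4}n^{-p/4}\sqrt{\log n}$, the level-$\ell$ Kikuchi method solves Problem~\ref{prob} in time about $n^\ell$. Its quantized version solves it with about $n^{\ell/4+p}$ gates and $\tilde O(\ell\log n)$ qubits.
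\end{theorem}

The formal statement is Theorem~\ref{thm:main}.

\subsection{Organization of the paper}
Section~\ref{sec:classical} defines the Kikuchi matrix and states its spectral properties, which are proved in Appendix~\ref{app:classical}. Section~\ref{sec:quantum} gives the quantum algorithm and its guarantees, which are proved in Appendix~\ref{app:quantum}. The external results we use are the matrix Bernstein inequality and three standard circuit constructions.

\section{The Kikuchi method for $p$-marginal HSBM}\label{sec:classical}

We regard a symmetric $p$-tensor $T$ both as a vector, with Euclidean norm $\norm T$, and as an $n^q\times n^q$ matrix, with operator norm $\opn T\leq\norm T$. A family indexed by $p$-sets, such as $(A_e)$, is regarded as a symmetric tensor that vanishes wherever an index repeats. A tuple is \emph{collision-free} if its entries are distinct.

\begin{definition}[Bosonic Kikuchi matrix]
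On $(\R^n)^{\otimes\ell}$, let $D$ be the projector onto the collision-free tuples. For a $q$-set $I\subseteq[\ell]$, let $T^{(I)}$ act as the matrix $T$ on the factors in $I$ and as the identity elsewhere. Put
\[
H(T)=\sum_{|I|=q}T^{(I)},\qquad \cK(T)=D\,H(T)\,D.
\]
\end{definition}

The matrix $\cK(A)$ is that of \cite[Definition 10]{SZ25}, padded with zero rows and columns. Set
\[
\kappa=\frac{k^{1-p}}{q!},\qquad \sigma^2=(n\ell)^q,\qquad \tau=\tfrac12C\beta\sigma^2,
\]
where $C$ is any constant with $0<C\leq\frac32\kappa$. We assume throughout that $\ell=\lambda p$ for an integer $\lambda$, as in \cite{SZ25}, and that
\begin{equation}\label{eq:params}
\ell=\omega(1),\qquad \ell=o(\sqrt n),\qquad \beta=O(n^{-p/4}),\qquad
\beta\geq\frac{3\sqrt6}{C}\,\ell^{1/2-p/4}n^{-p/4}\sqrt{\log n}.
\end{equation}

\begin{remark}[Comparison of hypotheses]
These conditions are among the hypotheses of Theorems 11 and 22 of \cite{SZ25}, and $\tau$ is the threshold used there. Our range for $C$ includes their constant $C_{k,p}$, which they do not evaluate. Indeed, their proof requires $\frac43\tau$ to be at most the normalized energy of the certificate. The leading term in their Lemma~33 has $r=q$ and every $s_u=p-1$, and their formulas give $g_{k,p}(p-1)=\mu/k^2$. That energy is therefore $(1+o(1))\kappa\beta\sigma^2$, which forces $C_{k,p}\leq\frac32\kappa$. This comparison is not used in our proofs.
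\end{remark}

Our \emph{certificate} is the unit vector $v=(F/\norm F)^{\otimes\lambda}$.

\begin{theorem}\label{thm:spectral}
Assume \eqref{eq:params}.
\begin{enumerate}
\item[(a)] Under $\QQ$, whp both $\opn{\cK(A)}$ and $\opn A$ are at most $\frac23\tau$.
\item[(b)] Let $Y$ follow the planted law with $\epsilon$ replaced by $b\epsilon$, for a constant $b\in[\frac45,1]$, keeping $\beta$ and $\tau$ unchanged. Let $\Pi$ project onto the eigenspaces of $\cK(A)$ with eigenvalue at least $\tau$. Then whp
\[
\ip{v}{\cK(A)v}\geq(b-o(1))\,\kappa\beta\sigma^2
\qquad\text{and}\qquad \norm{\Pi v}\geq\kappa/21 .
\]
\end{enumerate}
\end{theorem}

With $b=1$, this shows that comparing the top eigenvalue of $\cK(A)$ with $\tau$ solves Problem~\ref{prob}. This is the classical Kikuchi method. The quantum algorithm uses $b=\frac45$.

\section{Quantum algorithm for $p$-marginal HSBM}\label{sec:quantum}

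The algorithm reserves a fraction $\zeta$ of the data for the guiding state, and it looks for an amplitude of size $\gamma$, where
\[
\zeta=\frac15,\qquad \gamma=\left(\frac{k^{1-p}\beta}{6\sqrt{\log n}}\right)^{\lambda}.
\]

\begin{center}\textbf{Quantized Kikuchi method}\end{center}
\noindent\hrulefill\\
\textbf{Input:} A hypergraph $Y$, the model parameters, and a level $\ell$ satisfying \eqref{eq:params}.\\
\textbf{Preprocessing:} Independently for each $p$-set $e$, draw $M_e\sim\bern(\zeta)$. If $M_e=0$, put $Y'_e=Y_e$. If $M_e=1$, let $Y'_e$ be a fresh $\bern(\theta_0)$ sample. Standardize $Y'$ to $A'$ as in \eqref{eq:A}, and put $B_e=M_eA_e$. If $\opn{A'}>\tau$ or $B=0$, stop and answer ``Planted''.\\
\textbf{Quantum algorithm:} Run amplitude amplification, with a budget of $N=\lceil\gamma^{-1}\log n\rceil$ calls, on the following test.
\begin{itemize}
\item Prepare the guiding state $u=(B/\norm B)^{\otimes\lambda}$.
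\item Measure $\cK(A')$ by phase estimation, with accuracy $\tau/7$ and failure probability $\eta=\gamma^2/n$.
\item Accept if the estimate exceeds $\frac56\tau$.
\end{itemize}
\textbf{Output:} ``Planted'' if an acceptance is observed, and ``Random'' if none is.

\noindent\hrulefill\medskip

The point to prove is that the guiding state has enough weight above the threshold.

\begin{theorem}[Guiding state overlap]\label{thm:overlap}
Assume \eqref{eq:params}, and let $\Pi$ project onto the eigenspaces of $\cK(A')$ with eigenvalue at least $\tau$. Under $\PP$, whp $B\neq0$ and $\norm{\Pi u}\geq\gamma$.
\end{theorem}

Since $\Pi D=\Pi$, the same bound holds for the projected state $Du/\norm{Du}$, which is the form used in \cite{SZ25}. The main theorem follows by standard circuit constructions.

\begin{theorem}\label{thm:main}
Let $p\geq4$ be even, let $k\geq2$, and assume \eqref{eq:params}. The quantized Kikuchi method solves Problem~\ref{prob} with
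\[
\tilde O\left(n^{\ell/4}\cdot n^p\cdot\ell^{\frac\ell4-\frac{\ell}{2p}}\cdot\exp(O(\ell))\right)
\]
one- and two-qubit gates, $O(\ell\log\ell\log n)$ qubits, and $\tilde O(\ell n^p)$ bits of classical space.
\end{theorem}

This implies the bounds of \cite[Theorem 22]{SZ25}, whose gate count has a further factor $(\log n)^{\ell/2p}$.

\begin{remark}[Sharper null bounds]
The proofs of Theorems \ref{thm:spectral}(b) and \ref{thm:overlap} use the lower bound on $\beta$ only through $\beta\sigma\to\infty$. The overlap bound therefore remains available if the factor $\sqrt{\log n}$ is removed from the analysis of the null case.
\end{remark}

\section{Conclusion}

Once the labels are fixed, the speedup for community detection follows from positivity of the signal tensor and conditional independence of the held-out entries. Two questions lie outside this argument.
\begin{itemize}
\item \emph{Other signal tensors.} Lemma~\ref{lem:energy} needs $F$ to be positive semidefinite as a matrix. Odd $p$, and the general block models considered in \cite{SZ25}, would need another energy bound.
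\item \emph{No held-out data.} We do not know a comparably short analysis when the matrix and the guiding state are both built from all of $Y$.
\end{itemize}

\appendix

\section{Correctness of the classical Kikuchi algorithm}\label{app:classical}

\subsection{Technical preliminaries}

The last condition in \eqref{eq:params} says that $C\beta\sigma\geq3\sqrt{6\ell\log n}$. Together with $C\leq\frac32\kappa$, it gives
\begin{equation}\label{eq:scales}
\beta\sigma\to\infty,\qquad \tfrac23\tau\geq\sigma\sqrt{6\ell\log n},\qquad \tau\leq\tfrac34\kappa\beta\sigma^2 .
\end{equation}
For each vertex $a$ we have $\sum_iz_i(a)^2\leq1$, so by Cauchy--Schwarz every entry of $F$ lies in $[-1,1]$. Let $F^\circ$ be $F$ with its $O(n^{p-1})$ repeated-index entries set to zero. Then
\begin{equation}\label{eq:F}
\norm F\leq n^q,\qquad \norm{F-F^\circ}=O(n^{q-1/2}).
\end{equation}
Given $x$, the planted law of $Y_e$ has density $1+\beta F_eA_e$ with respect to $\bern(\theta_0)$, and $\beta|A_e|\leq\epsilon/\theta_0\leq1$. Under $\QQ$, the variable $A_e$ has mean $0$ and variance $1$. Hence
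\begin{equation}\label{eq:moments}
|A_e|\leq1/\beta,\qquad \E_\PP[A_e\mid x]=\beta F_e,\qquad \E_\PP[A_e^2\mid x]\leq2.
\end{equation}
By linearity, $\cK(A)=\sum_eA_e\cK_e$ for fixed symmetric matrices $\cK_e$.

\begin{lemma}\label{lem:variance}
We have $\opn{\cK_e}\leq q!$ and $\opn{\sum_e\cK_e^2}\leq\sigma^2$.
\end{lemma}
\begin{proof}
A row of $\cK_e$ is nonzero only if its tuple is collision-free and has exactly $q$ entries in $e$. Its nonzero entries are then $q!$ ones, one for each way to overwrite those $q$ entries with the other vertices of $e$. So $\opn{\cK_e}\leq q!$ and $\cK_e^2\preceq(q!)^2P_e$, where $P_e$ is the coordinate projector onto these rows. A given tuple indexes such a row for at most $\binom\ell q\binom nq\leq\sigma^2/(q!)^2$ sets $e$.
\end{proof}

\subsection{Analysis in the random case}

The matrix Bernstein inequality \cite[Theorem 1.4]{Tro12} concerns independent, centered, symmetric $d\times d$ matrices $X_e$ with $\opn{X_e}\leq R$ and $\opn{\sum_e\E X_e^2}\leq\sigma^2$. It gives
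\[
\Pr\Big[\opn{\textstyle\sum_eX_e}\geq t\Big]\leq2d\exp\Big(-\frac{t^2}{2\sigma^2+2Rt/3}\Big).
\]

\begin{proof}[Proof of Theorem~\ref{thm:spectral}(a)]
Take $X_e=A_e\cK_e$, $R=q!/\beta$ and $t=\frac23\tau$. Then $Rt=q!\,C\sigma^2/3\leq\sigma^2$. By \eqref{eq:scales}, the probability is at most $2n^\ell\exp(-2\ell\log n)=o(1)$. The matrix $A$ is the Kikuchi matrix at level $q$. There Lemma~\ref{lem:variance} holds with a smaller variance and the dimension is smaller, so the same bound applies.
\end{proof}

\subsection{Analysis in the planted case}\label{app:planted}

By Chebyshev's inequality, whp every community has at least $n_0=n/k-n^{2/3}$ members. \emph{In all planted-case arguments from here on, we fix labels $x$ with this property.} All estimates are uniform in $x$.

\begin{lemma}[Certificate energy]\label{lem:energy}
We have $\ip v{H(F)v}\geq(1-o(1))\kappa\sigma^2$ and $\norm F\geq(1-o(1))k^{1-p}n^q$.
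\end{lemma}
\begin{proof}
Let $\rho$ be the reduced density matrix of $F/\norm F$ on any one of its $p$ factors. It is a convex combination of matrices $yy^\top$, with $y$ a unit vector in the span of the $z_i$. Since $\sum_iz_i=0$, we can write $y=\sum_ic_iz_i$ with $\sum_ic_i=0$, and then $y(a)=c_{x_a}$. Therefore
\[
n_0\norm c^2\leq\norm y^2=1=\Big(\sum_ic_i\ip{z_i}y\Big)^2\leq\norm c^2\sum_i\ip{z_i}y^2 .
\]
Cancelling $\norm c^2$ and averaging over $y$ gives $\sum_iz_i^\top\rho z_i\geq n_0$.

As a matrix, $F=\sum_i(z_iz_i^\top)^{\otimes q}$ is positive semidefinite, so every term $\ip v{F^{(I)}v}$ of the energy is nonnegative. Keep only the $\binom\lambda qp^q=(1-o(1))\ell^q/q!$ sets $I$ that meet $q$ different copies of $F/\norm F$ in $v$. On such a set the reduced state of $v$ is $\rho^{\otimes q}$. By convexity,
\[
\ip v{F^{(I)}v}=\sum_{i=1}^k(z_i^\top\rho z_i)^q\geq k\Big(\frac{n_0}k\Big)^q=(1-o(1))k^{1-p}n^q .
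\]
Summing over these sets proves the first claim. The second holds because $\ip v{F^{(I)}v}\leq\opn F\leq\norm F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}(b)]
By \eqref{eq:moments}, $\E\,\cK(A)=b\beta\,DH(F^\circ)D$. We bound three errors.
\begin{itemize}
\item \emph{Noise.} By independence and Lemma~\ref{lem:variance},
\[
\E\norm{(\cK(A)-\E\,\cK(A))v}^2\leq2\sum_e\norm{\cK_ev}^2\leq2\sigma^2,
\]
and $\sigma=o(\beta\sigma^2)$ by \eqref{eq:scales}.
\item \emph{Repeated indices.} Since $\opn{H(T)}\leq\ell^q\norm T$, the bounds \eqref{eq:F} give $\opn{H(F)}\leq\sigma^2$ and $\opn{H(F-F^\circ)}=o(\sigma^2)$.
\item \emph{Collisions.} By Lemma~\ref{lem:energy}, the squared entries of $F/\norm F$ are $O(n^{-p})$. If the product state $v$ is measured in the standard basis, any two given positions therefore agree with probability $O(1/n)$. Hence $\norm{v-Dv}^2=O(\ell^2/n)=o(1)$.
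\end{itemize}
With Markov's inequality, these show that whp $\norm{\cK(A)v-b\beta DH(F)v}=o(\beta\sigma^2)$. Using $\norm{v-Dv}=o(1)$ once more, and then Lemma~\ref{lem:energy}, we obtain
\[
\ip v{\cK(A)v}\geq(b-o(1))\kappa\beta\sigma^2,\qquad \norm{\cK(A)v}\leq(1+o(1))\beta\sigma^2 .
\]
Splitting the spectrum at $\tau$ gives $\ip v{\cK(A)v}\leq\tau+\norm{\Pi v}\,\norm{\cK(A)v}$. Since $b\geq\frac45$ and $\tau\leq\frac34\kappa\beta\sigma^2$, it follows that $\norm{\Pi v}\geq\kappa/20-o(1)$.
\end{proof}

\section{Correctness and efficiency of the quantum Kikuchi algorithm}\label{app:quantum}

\subsection{Guiding state overlap}

The labels remain fixed as in Appendix~\ref{app:planted}. We also condition on $Y'$, which determines $\Pi$, and use the randomness left in $B$.

\subsubsection{Step 1: Resampling}

\begin{lemma}\label{lem:resample}
The hypergraph $Y'$ has the planted law with $\epsilon$ replaced by $(1-\zeta)\epsilon$. Given $Y'$, the $B_e$ are independent and have variance at most $2$, and their means $m_e$ satisfy $|m_e-\zeta\beta F_e|\leq\beta^2|A'_e|$.
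\end{lemma}
\begin{proof}
The pairs $(Y'_e,B_e)$ are independent for different $e$, and $Y'_e$ has density $1+(1-\zeta)\beta F_eA'_e$ with respect to $\bern(\theta_0)$. This proves the first claim and the conditional independence. By Bayes' rule,
\[
\pi_e:=\Pr[M_e=1\mid Y'_e]=\frac{\zeta}{1+(1-\zeta)\beta F_eA'_e}.
\]
Clearing the denominator gives $|\zeta-\pi_e|=\pi_e(1-\zeta)\beta|F_eA'_e|\leq\beta|A'_e|$. Given $M_e=1$, the variables $A_e$ and $Y'_e$ are independent. So \eqref{eq:moments} gives $m_e=\pi_e\beta F_e$ and $\E[B_e^2\mid Y']\leq2$.
\end{proof}

\subsubsection{Step 2: Tensor powers in a fixed direction}

\begin{lemma}\label{lem:power}
Let $(B_e)$ be independent, with mean tensor $m$ and variances at most $2$. Suppose that $r:=\lambda\sqrt{2\cdot p!}/\norm m\leq\frac12$. For every fixed real vector $s$ with $Ds=s$ and $\norm s\leq1$,
\[
\Big(\E\ip s{B^{\otimes\lambda}-m^{\otimes\lambda}}^2\Big)^{1/2}\leq2r\norm m^\lambda .
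\]
\end{lemma}
\begin{proof}
Write $B=m+W$ and expand:
\[
\ip s{B^{\otimes\lambda}-m^{\otimes\lambda}}=\sum_{\emptyset\neq J\subseteq[\lambda]}\ip{s_J}{W^{\otimes|J|}}.
\]
Here $s_J$ is the contraction of $s$ with $m$ in each block outside $J$. Let $j=|J|$. Then $\norm{s_J}\leq\norm m^{\lambda-j}$, and $s_J$ is supported on collision-free tuples. At such a tuple, the entry of $W^{\otimes j}$ is a product of $j$ distinct variables $W_e$. Different products are orthogonal in $L^2$. Each has second moment at most $2^j$ and occurs at $j!\,(p!)^j$ tuples. Applying Cauchy--Schwarz to the coefficient of each product gives
\[
\E\ip{s_J}{W^{\otimes j}}^2\leq j!\,(2\cdot p!)^j\,\norm{s_J}^2 .
\]
Since $\binom\lambda j\sqrt{j!}\leq\lambda^j$, the triangle inequality in $L^2$ bounds the whole sum by $\norm m^\lambda\sum_{j\geq1}r^j\leq2r\norm m^\lambda$.
\end{proof}

\subsubsection{Step 3: The leading eigenspace}

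\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
By Lemma~\ref{lem:resample} and Theorem~\ref{thm:spectral}(b) with $b=\frac45$, whp $\norm{\Pi v}\geq\kappa/21$. By \eqref{eq:moments} and Markov's inequality, whp $\norm{A'}\leq n^q\sqrt{\log n}$. Condition on any $Y'$ with these two properties.

Put $G=\zeta\beta F$, so that $G^{\otimes\lambda}=\norm G^\lambda v$. By Lemma~\ref{lem:energy}, $\norm G\geq(1-o(1))k^{1-p}\beta n^q/5$. Lemma~\ref{lem:resample}, \eqref{eq:F} and $\beta=O(1/n)$ give
\[
\norm{m-G}\leq\beta^2\norm{A'}+\beta\norm{F-F^\circ}=O(n^{-1/2})\norm G .
\]
As $\lambda=o(\sqrt n)$, it follows that
\begin{equation}\label{eq:mean}
\norm{m^{\otimes\lambda}-G^{\otimes\lambda}}\leq(\norm G+\norm{m-G})^\lambda-\norm G^\lambda=o(\norm G^\lambda).
\end{equation}

Now apply Lemma~\ref{lem:power} to $s=\Pi v$. This vector is determined by $Y'$. It lies in the range of $\cK(A')$ because $\tau>0$, so $Ds=s$. Also $r=o(1)$, because $\norm m=\Omega(\beta n^q)$ and $\beta n^q=\beta\sigma\,(n/\ell)^{q/2}\geq n/\ell=\omega(\lambda)$. By Chebyshev's inequality and \eqref{eq:mean}, whp
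\[
\norm{\Pi B^{\otimes\lambda}}\geq\ip{\Pi v}{B^{\otimes\lambda}}
=\big(\norm{\Pi v}^2+o(1)\big)\norm G^\lambda=\Omega(\norm G^\lambda).
\]
In particular $B\neq0$. Remove the conditioning on $Y'$. By Markov's inequality again, whp $\norm B\leq\norm A\leq n^q\sqrt{\log n}$. Therefore whp
\[
\norm{\Pi u}\geq\Omega(1)\left(\frac{(1-o(1))k^{1-p}\beta}{5\sqrt{\log n}}\right)^\lambda\geq\gamma,
\]
where the last step uses $\lambda\to\infty$.
\end{proof}

\subsection{Putting everything together}

A circuit \emph{block-encodes} a matrix if that matrix is its block with all ancillas in state $0$. We use three standard constructions.
\begin{enumerate}
\item[(i)] \emph{Synthesis} \cite[Section 4.5]{NC10}. Givens elimination writes a $d\times d$ unitary as a product of $O(d^2)$ two-level unitaries, and $O(d)$ of them suffice to prepare a given state. Each costs $\poly(\log d)$ one- and two-qubit gates.
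\item[(ii)] \emph{Phase estimation} (\cite[Section 5.2]{NC10}, with the simulation of \cite{LC19} and a median of $O(\log(1/\eta))$ runs). Suppose a $g$-gate circuit on $w$ qubits block-encodes a Hermitian matrix $K/\alpha$. For $0<\delta,\eta<\frac12$, one can measure $K$ on any state so that, except with probability $\eta$, the result is within $\delta\alpha$ of the outcome of an ideal measurement. This takes $(g+w)\,\delta^{-1}\poly(\log\frac1{\delta\eta})$ gates and $O(w+\log\frac1\delta\log\frac1\eta)$ qubits.
\item[(iii)] \emph{Amplitude amplification} \cite[Section 2 and Theorem 3]{BHMT02}. If a test accepts with unknown probability $a>0$, an acceptance is observed after an expected $O(1/\sqrt a)$ calls to the test and its inverse. A round with $j$ calls accepts with probability $\sin^2(j\arcsin\sqrt a)\leq j^2a$. With a budget of $N$ calls, the probability of observing an acceptance is thus at least $1-O(1/(N\sqrt a))$ and at most $N^2a$.
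\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness.} Under $\QQ$ we have $Y'\sim\QQ$, and $B=0$ only if every $M_e$ is zero. By Theorem~\ref{thm:spectral}(a), whp the preprocessing does not stop and all eigenvalues of $\cK(A')$ are at most $\frac23\tau$. The test then accepts with probability $a\leq\eta$, so the output is ``Planted'' with probability at most $N^2\eta=o(1)$. Under $\PP$, stopping early gives the right answer. If the algorithm continues and the event of Theorem~\ref{thm:overlap} holds, then $a\geq\gamma^2-\eta\geq\gamma^2/2$. The output is then ``Planted'' with probability $1-O(1/\log n)$.

\emph{Gates and qubits.} Use $\lceil\log_2n\rceil$ qubits per tensor factor, padding tensors with zeros. By (i), preparing $u$ takes $\tilde O(\lambda n^p)$ gates. After preprocessing, the matrix $X=A'/(2\tau)$ has $\opn X\leq\frac12$. It is block-encoded by the unitary
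\[
U=\begin{pmatrix}X&\sqrt{1-X^2}\\ \sqrt{1-X^2}&-X\end{pmatrix},
\]
which has dimension $O(n^q)$ and so costs $\tilde O(n^p)$ gates. Prepare a uniform superposition over the $q$-sets $I$, swap the factors in $I$ to the front, apply $U$, and undo the swaps and the superposition. This block-encodes $H(A')/\alpha$ with $\alpha=2\tau\binom\ell q$. Flagging collisions before and after, in two fresh ancillas, turns it into a block-encoding of $\cK(A')/\alpha$. Everything other than $U$ takes $\poly(\ell,\log n)$ gates and $O(\ell\log n)$ qubits.

The lower bound on $\beta$ in \eqref{eq:params} gives
\[
\gamma^{-1}\leq\exp(O(\ell))\big(\ell^{p/4-1/2}n^{p/4}\big)^{\ell/p}
=\exp(O(\ell))\,n^{\ell/4}\,\ell^{\frac\ell4-\frac\ell{2p}}.
\]
In (ii) we therefore have $1/\delta=14\binom\ell q$ and $\log(1/\eta)=O(\ell\log n)$. One test, together with the reflections used in (iii), takes $n^p\,\poly(\ell,\log n)$ gates and $O(\ell\log\ell\log n)$ qubits. Multiplying the gate count by $N$ gives the stated bound.

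\emph{Classical space.} We store $Y$, $A'$, $B$, $U$ and the $O(n^p)$ two-level unitaries from (i). The whole circuit has $n^{O(\ell)}$ gates, so $O(\ell\log n)$ bits per number make the total rounding error $o(1)$. At this precision, the norm test, the power series for $\sqrt{1-X^2}$ and the Givens elimination take $\poly(n)$ time and keep $O(n^p)$ numbers in memory. The total is $\tilde O(\ell n^p)$ bits.
\end{proof}

\end{document}
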